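\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{\bfseries The Phase Transition for Binary Signals under\\ Biased Partial Circulant Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact recovery of a fixed binary signal of length $N$ from randomly chosen rows of a biased Gaussian circulant matrix. Experiments of Keiper suggest that box-constrained least squares never needs more than about $N/2$ such measurements. We prove that recovery has the same sharp phase transition as for unstructured Gaussian matrices if and only if the normalized Fourier coefficients of the signal at nonzero frequencies tend to zero. For these signals, which include almost all signals of every sparsity, $(1/2+o(1))N$ measurements suffice and recovery is stable under noise. For general signals the $N/2$ bound is false. A block of consecutive ones of proportional length has no phase transition at all: at every sampling ratio in $(0,1)$, both recovery and failure have probability bounded away from zero.
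\end{abstract}

\section{Introduction}

A binary vector $x_0\in\{0,1\}^N$ can often be recovered from $M<N$ linear measurements $y=Ax_0$ by searching the cube $[0,1]^N$ for a solution. If $A$ has independent Gaussian entries, the required number of measurements is known precisely, and it is asymptotically at most $N/2$ for every signal. In radar and communications, however, the measurements are samples of a convolution. The matrix is then generated by only $N$ random numbers, and the symmetries behind the Gaussian theory are lost.

Keiper \cite{Kei} proved that a biased partial random circulant matrix recovers a signal with $s$ ones from $M\gtrsim\min(s,N-s)\log N$ measurements. This gives no information when $s/N$ stays away from $0$ and $1$. In that regime her experiments show a symmetric phase transition which never exceeds $N/2$. She asked for a proof of the $N/2$ bound, and whether the kernel of the matrix has the orthant symmetry on which the unstructured proof rests.

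We answer both questions for Gaussian generators and randomly chosen rows, and we identify the whole transition curve. The answer depends on the arithmetic structure of the signal, which plays no role for unstructured matrices.

\subsection{Preliminaries}

Vectors are indexed by $\Z_N$. All objects may depend on $N$, and limits refer to $N\to\infty$, possibly along a subsequence. The usual $\ell_p$-norms are written $\|\cdot\|_p$. We also use the normalized quantities
\[
\av v=\frac1N\sum_{i\in\Z_N}v(i),\qquad \|v\|=\av{|v|^2}^{1/2},\qquad \hat v(\xi)=\av{v\,\overline{\chi_\xi}},
\]
where $\chi_\xi(i)=\exp(2\pi\sqrt{-1}\,\xi i/N)$. The \emph{multiplier} with \emph{symbol} $m$ maps $v$ to $\sum_\xi m(\xi)\hat v(\xi)\chi_\xi$. This vector equals $\sum_j\kappa(\cdot-j)v(j)$ with the \emph{kernel} $\kappa=N^{-1}\sum_\xi m(\xi)\chi_\xi$. All our symbols satisfy $m(-\xi)=\overline{m(\xi)}$, and we call their values independent if they are independent apart from this relation. The multiplier with symbol $\one_\Omega$ is denoted by $P_\Omega$.

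Throughout, $g$ is a standard Gaussian variable, $\gamma$ is its law, and $H_k$ is the $k$-th monic Hermite polynomial. We write $o_P(1)$ for a quantity that tends to zero in probability.

\begin{definition}
A sequence of vectors $v$ with bounded $\|v\|$ is \emph{Fourier-null} if $\max_\xi|\hat v(\xi)|\to0$. It is \emph{almost periodic} if for every $\eps>0$ there is $k$ such that, for all large $N$, some linear combination $p$ of $k$ characters satisfies $\|v-p\|\le\eps$. A sequence of signals $x_0$ is \emph{Fourier-uniform} if $x_0-\av{x_0}$ is Fourier-null.
\end{definition}

By Hoeffding's inequality for sampling without replacement, a uniformly random signal with $s$ ones satisfies $\max_{\xi\ne0}|\hat x_0(\xi)|\le N^{-1/4}$ with probability tending to one, whatever $s$ is. The indicator of the quadratic residues modulo a prime is a deterministic Fourier-uniform signal. In contrast, the indicator of an interval is almost periodic, and so is $(1,0,1,0,\dots)$.

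We will need one fact from linear algebra.

\begin{theorem}[Rado--Horn \cite{Horn,Rado}]\label{thm:RH}
A finite set of vectors is the union of two linearly independent sets if each of its subsets $U$ satisfies $|U|\le2\dim\operatorname{span}U$.
\end{theorem}

\subsection{Reconstruction of Binary Signals}

We consider box-constrained basis pursuit and box-constrained least squares:
\begin{align}
\min\|x\|_1&\quad\text{subject to}\quad Ax=y,\ x\in[0,1]^N,\label{BP}\\
\min\|Ax-y\|_2&\quad\text{subject to}\quad x\in[0,1]^N.\label{LS}
\end{align}
For $\rho\in[0,1]$ let
\begin{equation}\label{psi}
\psi(\rho)=\inf_{\tau\in\R}\big\{\rho\,\E(g+\tau)_+^2+(1-\rho)\,\E(g-\tau)_+^2\big\}.
\end{equation}
Then $\psi(\rho)=\psi(1-\rho)\le\psi(1/2)=1/2$. For a centered Gaussian matrix and $s/N\to\rho\le1/2$, the program \eqref{BP} has its phase transition at $M/N=\psi(\rho)$ \cite{Sto,KKLP,ALMT}. Flinth and Keiper \cite{FK} showed that a bias in the entries allows sparse and dense signals to be recovered alike, and by \eqref{LS} as well.

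The bound $N/2$ comes from counting the orthants met by a subspace in general position \cite{Cov,DT}. This count applies if the law of the kernel is invariant under sign changes \cite{DT,FK}, or if $x_0$ is uniformly distributed on all of $\{0,1\}^N$ \cite{Mao}. For a circulant matrix it does not apply to a fixed signal, nor to a random signal of density different from $1/2$.

\subsection{Structured Random Matrices}

The known sparse recovery guarantees for partial circulant matrices contain extra logarithmic factors \cite{KMR,Kei} or, where these are removed, require $s\lesssim\sqrt{N/\log N}$ \cite{MRW}. For randomly subsampled unitary matrices, linear sparsity on random supports was recently reached in \cite{CZJDL}. A criterion for the Gaussian threshold of basis pursuit in terms of the projection onto the row space is given in \cite{Proj}.

Another line of work establishes universality for iterative algorithms and strongly convex estimators. It covers matrices whose columns carry independent random signs \cite{DLS,DSL} and, more recently, deterministic delocalized matrices from which the constant direction has been projected out \cite{GJKP}. These results describe empirical distributions and allow errors in $o(N)$ coordinates. Exact recovery requires control of every coordinate. Moreover, in our problem neither the columns nor the signal carry random signs.

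\subsection{Main Result}

Let $b\in\R^N$ be a standard Gaussian vector, and let $\Phi_{k,j}=b_{j-k}$ be the associated circulant matrix. Fix $\mu>0$ and $\delta\in(0,1)$. As in the experiments of \cite{Kei}, let $\Theta$ be a uniformly random set of $M=\lfloor\delta N\rfloor$ rows, independent of $b$, and put
\[
A=\mu\one+\Phi_\Theta\in\R^{M,N},
\]
where $\one$ is the all-ones matrix. Choose either of the programs \eqref{BP} and \eqref{LS}. Let $p_N(\delta)$ be the probability that $x_0$ is its unique solution for $y=Ax_0$.

\begin{theorem}\label{thm:main}
Let $x_0\in\{0,1\}^N$ be a deterministic sequence of signals with $\av{x_0}\to\rho\in[0,1]$.
\begin{enumerate}
\item[i)] If $x_0$ is Fourier-uniform, then
\begin{equation}\label{sharp}
p_N(\delta)\to1\quad\text{for }\delta>\psi(\rho),\qquad p_N(\delta)\to0\quad\text{for }\delta<\psi(\rho).
\end{equation}
Moreover, for $\delta>\psi(\rho)$ and $\eps>0$ there is $C$ such that, for large $N$, the following holds with probability at least $1-\eps$. For every $n\in\R^M$, every solution $x_*$ of \eqref{LS} with $y=Ax_0+n$ obeys
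\begin{equation}\label{stable}
\|x_*-x_0\|_1\le C\|n\|_2.
\end{equation}
\item[ii)] If $x_0$ is not Fourier-uniform, then \eqref{sharp} fails: $\limsup p_N(\delta)>0$ for some $\delta<\psi(\rho)$. If in addition $\rho=1/2$, then also $\liminf p_N(\delta)<1$ for some $\delta>1/2$.
\item[iii)] If $x_0$ is almost periodic and $0<\rho<1$, then for every $\delta\in(0,1)$
\[
0<\liminf p_N(\delta)\le\limsup p_N(\delta)<1 .
\]
\end{enumerate}
\end{theorem}

Conditioning on the signal, we see that Part i) applies to uniformly random supports of any size. It therefore gives the exact curve in the Gaussian circulant experiment of \cite{Kei}, including its symmetry and the bound $N/2$. For signals of density $1/2$, Parts i) and ii) show that the $N/2$ bound holds if and only if the signal is Fourier-uniform. By Part iii), no bound $\delta N$ with $\delta<1$ holds with high probability for every fixed signal.

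\section{Proof of Theorem \ref{thm:main}}

Put $\sigma=1-2x_0\in\{\pm1\}^N$. To prove recovery we find a vector with sign pattern $\sigma$ in the row space of $A$, that is, a dual certificate. To prove failure we find such a vector in the kernel. These two tasks have the same form. The matrix $N^{-1/2}\Phi^*$ is the multiplier with symbol $\beta=\sqrt N\,\hat b$. The values $\beta(\xi)$ are independent standard Gaussians, real if $2\xi=0$ and complex otherwise. Let $Z$ be a multiplier whose symbol $\zeta$ satisfies $\zeta(0)=0$ and, for $\xi\ne0$,
\[
\zeta(\xi)=\beta(\xi)\quad\text{(row space case)}\qquad\text{or}\qquad \zeta(\xi)=1/\overline{\beta(\xi)}\quad\text{(kernel case)}.
\]
Both cases are covered by the following statement, which is proved in Section~\ref{sec:prop}.

\begin{proposition}\label{prop}
Let $\Lambda\subset\Z_N$ be independent of $Z$ and uniformly distributed among the sets of a given size, with $|\Lambda|/N\to\lambda\in(0,1)$. For $i\in\Z_N$ let $F_i$ be a deterministic function on $\R$ with values in a closed interval $I_i$, possibly unbounded. Assume that all $F_i$ lie in a fixed compact subset of $L^2(\gamma)$ and that
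\begin{enumerate}
\item[a)] the vectors $i\mapsto\E F_i(g)$ and $i\mapsto\E\,gF_i(g)-1$ are Fourier-null;
\item[b)] $N^{-1}\sum_i\E F_i(g)^2\to v$, where $1<v<1/(1-\lambda)$.
\end{enumerate}
Let $q$ be a deterministic real almost periodic vector with $\av q\to0$, and let $\alpha>0$. Denote by $\mathcal E_C$ the event that some real $u$ supported on $\Lambda$ satisfies
\[
\av u=0,\qquad\|u\|\le C,\qquad\dist\big((Zu)(i),\,q(i)+I_i\big)\le\alpha\quad\text{for all }i .
\]
Then $\liminf\PP(\mathcal E_C)>0$ for some $C$. If $q=0$, then $\liminf\PP(\mathcal E_C)\to1$ as $C\to\infty$.
\end{proposition}

We need two further facts. The first concerns the curve $\psi$.

\begin{lemma}\label{lem:psi}
For $0<\rho<1$ the infimum in \eqref{psi} is attained at a unique $\tau=\tau(\rho)$, which decreases continuously from $+\infty$ to $-\infty$. It satisfies
\begin{equation}\label{stat}
\rho\,\E(g+\tau)_+=(1-\rho)\,\E(g-\tau)_+,\qquad\psi(\rho)=\rho\,\PP(g<\tau)+(1-\rho)\,\PP(g>\tau).
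\end{equation}
The function $\Psi=1/(1-\psi)$ is continuous and strictly concave on $[0,1]$, and $\Psi(0)=\Psi(1)=1$.
\end{lemma}

\begin{proof}
The function minimized in \eqref{psi} is strictly convex and coercive. The first identity says that its derivative vanishes, and the second follows from it by Gaussian integration by parts. Let $\phi$ be the Gaussian density at $\tau$, and put
\[
P=\PP(g<\tau)-\PP(g>\tau),\qquad D=\E|g+\tau|=\tau P+2\phi .
\]
Then \eqref{stat} reads $\rho=(1-\tau/D)/2$ and $\psi=\phi/D$. In particular, $\psi$ tends to $\psi(0)=\psi(1)=0$ at the endpoints. Differentiation gives
\[
\frac{d\rho}{d\tau}=-\frac{\phi}{D^2},\qquad\psi'(\rho)=\tau D+P,\qquad\psi''(\rho)=-\frac{2D^3}{\phi}.
\]
With $y=\tau P/(2\phi)$, the sign of $\Psi''$ is therefore that of
\[
(1-\psi)\psi''+2(\psi')^2=-2D^2\Big(1+2y-\tau^2-\frac{2y}{1+y}-\frac{P^2}{D^2}\Big).
\]
We have $2|\tau|\phi\le|P|\le\sqrt{2/\pi}\,|\tau|$ and $D\ge|\tau|$. Hence $y\ge\tau^2$ and $P^2/D^2\le2/\pi$. The bracket is thus at least
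\[
(1+y)+\frac2{1+y}-2-\frac2\pi\ge2\sqrt2-2-\frac2\pi>0.\qedhere
\]
\end{proof}

The second fact is a sequential form of the arithmetic regularity lemma; compare \cite{Green}. It assigns a local density $\varrho(i)$ to each position.

\begin{lemma}\label{lem:reg}
Along a subsequence there is $\varrho:\Z_N\to[0,1]$ such that, for every continuous $\varphi$ on $[0,1]$, the vector $\varphi(\varrho)$ is almost periodic and $(x_0-\varrho)\varphi(\varrho)$ is Fourier-null.
\end{lemma}

\begin{proof}
A bounded uniformly continuous function of an almost periodic vector is almost periodic. Indeed, an approximant $p$ with $k$ terms is bounded by $\sqrt k\,\|p\|$, so Weierstrass' theorem applies. Also, if $v$ is Fourier-null and $w$ is almost periodic, then approximating $w$ shows that the Fourier coefficients of $vw$ tend to zero uniformly. So it suffices to find an almost periodic $\varrho$ with values in $[0,1]$ for which $x_0-\varrho$ is Fourier-null.

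Let $a_{k,N}$ be the $k$-th largest of the numbers $|\hat x_0(\xi)|^2$. Along a subsequence, $a_{k,N}\to a_k$ for every $k$, and $\sum a_k\le1$. Let $k_N\to\infty$ so slowly that $\sum_{k\le k_N}|a_{k,N}-a_k|\to0$. The sum $\varrho_0$ of the $k_N$ largest Fourier terms of $x_0$ is almost periodic, and $x_0-\varrho_0$ is Fourier-null. Let $\varrho(i)$ be the point of $[0,1]$ nearest to $\varrho_0(i)\in\mathbb C$. Then $\varrho$ is almost periodic. Since $x_0(i)\in[0,1]$,
\[
\|\varrho-\varrho_0\|^2\le\operatorname{Re}\av{(x_0-\varrho_0)\overline{(\varrho-\varrho_0)}}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the two criteria that will be used.

\step{A criterion for recovery.} Consider the row space case with $\Lambda=\Theta$. Suppose that $u$ is supported on $\Theta$ with $\av u=0$ and $\|u\|\le C$. Suppose further that $\sigma\cdot(Zu+c)\ge\alpha$ entrywise, for a bounded scalar $c$ and a fixed $\alpha>0$. Put
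\[
\nu=\frac u{\sqrt N}+\frac{c}{\mu M}\one_\Theta,\qquad\text{so that}\qquad A^*\nu=Zu+c+\frac c{\mu M}\Phi^*\one_\Theta .
\]
The entries of $\Phi^*\one_\Theta$ are centered Gaussians of variance $M$. Outside an event of probability $o(1)$ we therefore have $\sigma\cdot A^*\nu\ge\alpha/2$ and $\|\nu\|_2\le C+1$. Every $x\in[0,1]^N$ satisfies $\sigma\cdot(x-x_0)\ge0$, whence
\[
\frac\alpha2\|x-x_0\|_1\le\nu^*A(x-x_0)\le(C+1)\|A(x-x_0)\|_2 .
\]
Thus both programs recover $x_0$. Since $\|A(x_*-x_0)\|_2\le2\|n\|_2$, the bound \eqref{stable} also holds.

\step{A criterion for failure.} Consider the kernel case with $\Lambda=\Z_N\setminus\Theta$. Suppose that $u$ is supported on $\Lambda$, that $\av u=0$, and that $w=Zu$ satisfies $\sigma\cdot w>0$. Then $\av w=0$ and $\Phi w=\sqrt N\,u$, so $Aw=0$. For small $t>0$, the point $x_0+tw$ lies in the cube and has the same measurements and the same $\ell_1$-norm as $x_0$. Thus both programs fail.

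\step{Local densities.} If $x_0$ is Fourier-uniform, put $\varrho\equiv\rho$. Otherwise pass to a subsequence on which some nonzero frequency has a Fourier coefficient bounded away from zero, and take $\varrho$ from Lemma~\ref{lem:reg}. Along a further subsequence the distribution of the values of $\varrho$ converges. In both cases we call its limit $\pi_0$. It has mean $\rho$, and by Parseval's identity it has positive variance in the second case.

Write $\E_r$ for expectation over $g$ and an independent sign $\varsigma$ with $\PP(\varsigma=-1)=r$. If $h(\varsigma,r)$ is continuous in $r$, then
\begin{equation}\label{null}
h(\sigma,\varrho)-\E_\varrho\, h(\varsigma,\varrho)=(x_0-\varrho)\big(h(-1,\varrho)-h(1,\varrho)\big)\quad\text{is Fourier-null.}
\end{equation}
This will give condition a) and the limit in condition b) of Proposition~\ref{prop}.

\step{Recovery in Parts i) and ii).} Assume that
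\begin{equation}\label{rate}
\int\Psi\,d\pi_0<\frac1{1-\delta}.
\end{equation}
Fix small $r_0,\alpha>0$. For $r\in[0,1]$ let $\tau_r=\tau(r')$, where $r'$ is the point of $[r_0,1-r_0]$ nearest to $r$. Define
\[
G(z;\varsigma,r)=\varsigma\big(\varsigma(z+\tau_r)\big)_++2\alpha\varsigma,\qquad G_0(r)=\E_rG(g;\varsigma,r),\qquad G_1(r)=\E_r\,gG(g;\varsigma,r).
\]
The function $G_1$ is continuous with values in $(0,1]$. Put
\[
F_i(z)=\frac{G(z;\sigma(i),\varrho(i))-G_0(\varrho(i))}{G_1(\varrho(i))}.
\]
By \eqref{null}, condition a) holds and the limit in b) is $v=\int V\,d\pi_0$, where $V(r)=\operatorname{Var}_r(G)/G_1(r)^2$. We have $V>1$ because $G$ is not affine in $z$.

We estimate $V$ for $\alpha=0$. If $r\in[r_0,1-r_0]$, then \eqref{stat} gives $G_0=\tau_r$ and $G_1=1-\psi(r)$. Since $G^2=(g+\tau_r)G$, we get $\operatorname{Var}_r(G)=1-\psi(r)$ and $V(r)=\Psi(r)$. If $r\le r_0$ and $\tau=\tau(r_0)\ge1$, then
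\[
\operatorname{Var}_r(G)\le\E_r(G-\tau)^2=(1-r)\,\E\max(g,-\tau)^2+r\,\E\min(g,-\tau)^2 .
\]
The right side increases with $r$, equality holds at $r_0$, and $G_1$ decreases on $[0,r_0]$. Hence $V(r)\le\Psi(r_0)$. The same bound holds for $r\ge1-r_0$ by symmetry. As $\Psi(r_0)\to1\le\Psi$ for $r_0\to0$, we can choose first $r_0$ and then $\alpha>0$ such that $v<1/(1-\delta)$.

Write $G_0(\varrho)/G_1(\varrho)=q+c$ with a scalar $c$ and $\av q=0$. Then $q$ is almost periodic, and $F_i$ takes values in
\[
I_i=\{y:\sigma(i)(y+q(i)+c)\ge2\alpha\}.
\]
Proposition~\ref{prop} and the criterion for recovery now apply.

In the Fourier-uniform case, $q=0$ and \eqref{rate} means $\delta>\psi(\rho)$. This proves the first half of \eqref{sharp} and the bound \eqref{stable}. In the other case, strict concavity gives $\int\Psi\,d\pi_0<\Psi(\rho)$. So \eqref{rate} holds for some $\delta<\psi(\rho)$, which proves the first claim of Part ii).

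\step{Failure in Part i).} Let $\delta<\psi(\rho)$, so that $0<\rho<1$. With $\tau=\tau(\rho)$ and a small $t>0$ put
\[
F_i(z)=\frac{\sigma(i)\big(\sigma(i)(z-\tau)\big)_+}{\psi(\rho)}+t\,(\rho-x_0(i)).
\]
By \eqref{stat}, the variable $G=\varsigma(\varsigma(g-\tau))_+$ satisfies $\E_\rho G=0$ and $\E_\rho\, gG=\E_\rho G^2=\psi(\rho)$. So a) holds, and $v=1/\psi(\rho)+O(t)$ lies in $(1,1/\delta)$ for small $t$. Moreover $\sigma(i)F_i\ge t\min(\rho,1-\rho)$. Proposition~\ref{prop} with $\lambda=1-\delta$, $q=0$ and $\alpha<t\min(\rho,1-\rho)$ shows that the criterion for failure holds with probability tending to one.

\step{Failure in Part ii).} Let $\rho=1/2$, and put
\[
q=(\sqrt{2/\pi}+2\alpha)(1-2\varrho),\qquad F_i(z)=2\sigma(i)(\sigma(i)z)_++2\alpha\sigma(i)-q(i).
\]
Then $\av q\to0$ and $\sigma(i)(F_i+q(i))\ge2\alpha$. By \eqref{null}, condition a) holds and
\[
v=2-\frac2\pi\int(1-2r)^2\,d\pi_0(r)+O(\alpha).
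\]
For small $\alpha$ we have $1<v<2$. Along our subsequence, failure therefore has probability bounded below whenever $1/2<\delta<1/v$.

\step{Part iii).} Let every $F_i$ be the function $\max(-R,\min(z,R))/\PP(|g|\le R)$, with range $[-R',R']$. Condition a) holds, and $v>1$ tends to $1$ as $R\to\infty$. So for large $R$, condition b) holds both for $\lambda=\delta$ and for $\lambda=1-\delta$. The vector $q=K(\av{x_0}-x_0)$ is almost periodic, and $\sigma\cdot q\ge R'+2$ if $K$ is a large constant and $N$ is large. Proposition~\ref{prop} with $\alpha=1$ gives $\sigma\cdot Zu\ge1$ with probability bounded below, both in the row space case and in the kernel case.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{sec:prop}

We first build a vector that satisfies the constraints up to a small mean square error, and then remove the error in every coordinate.

\subsection{An Iteration with Gaussian Entries}

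The iteration below is a form of orthogonal approximate message passing \cite{MP}. Analyzing such iterations by sums over trees goes back to \cite{BLM}; see also \cite{DLS,JP}, and \cite{GJKP} for the role of cactus graphs. What we must add is an argument that Fourier-null coefficients can replace independent centered ones.

Let $\Gamma_0=-\Gamma_0\subset\Z_N$ have bounded size and contain all $\xi$ with $2\xi=0$. Let $m$ be a bounded random complex $2\times2$ matrix. Assume that its law does not depend on $N$, is invariant under entrywise conjugation, and satisfies
\begin{equation}\label{mom}
\E m=0,\qquad\E|m_{a1}|^2+\E|m_{a2}|^2=1,\qquad\E\,m_{a1}\overline{m_{a2}}=0\qquad(a=1,2).
\end{equation}
Let $\mathcal M$ be the multiplier on pairs of vectors whose symbol vanishes on $\Gamma_0$ and elsewhere consists of independent copies of $m$.

\begin{lemma}\label{lem:iter}
For $a=1,2$ let $f_{a,i}=\sum_{k=0}^Dc_{a,k}(i)H_k$, where $D$ is fixed and the coefficients are deterministic, real and uniformly bounded. Assume that $c_{a,0}$ and $c_{a,1}$ are Fourier-null and that $N^{-1}\sum_i\E f_{a,i}(g)^2\to1$. Then there are pairs of real vectors $p^t,z^t$, depending only on $\mathcal M$, such that $z^{t+1}=\mathcal Mp^t$ and, for every fixed $t\ge1$,
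\begin{align}
\big\|p_a^t-\big(f_{a,i}(z^t_a(i))\big)_i\big\|&=o_P(1),\label{it1}\\
\frac1N\sum_i\big(\varphi_i(z^t_a(i))-\E\varphi_i(g)\big)&=o_P(1).\label{it2}
\end{align}
Here $(\varphi_i)$ is any deterministic family of functions that is equicontinuous on bounded sets and has a common polynomial bound, uniformly in $N$.
\end{lemma}

\begin{proof}
Let $\kappa_{aa'}$ be the four kernels of $\mathcal M$. Let $p_1^0=p_2^0$ be a deterministic Fourier-null vector of signs. For $t\ge1$ define
\[
X^t_{a,i}(j)=\sum_{a'}\kappa_{aa'}(i-j)p^{t-1}_{a'}(j),\qquad W^t_{a,k}(i)=\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{l=1}^kX^t_{a,i}(j_l),
\]
with $W^t_{a,0}=1$. Put $z_a^t=W^t_{a,1}$ and $p^t_a=\sum_kc_{a,k}W^t_{a,k}$. Then $z^{t+1}=\mathcal Mp^t$. We claim that
\begin{align}
\E\av{|W^t_{a,k}|^n}&=O(1)&&\text{for every }n,\label{bounded}\\
\E\av{c\,W^t_{a,k}}^2&\to0&&\text{for }k\ge1\text{ and every bounded deterministic real }c.\label{vanish}
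\end{align}

\step{Expansion into trees.} Unfolding the recursion writes $W^t_{a,k}(i)$ as a sum of a fixed number of terms
\[
\sum_{(i_v)}\ \prod_{v\ne\text{root}}c_v(i_v)\prod_e\kappa_e(h_e).
\]
Each term belongs to a rooted tree whose root has position $i$ and has $k$ children. The sum runs over positions $i_v\in\Z_N$ of the other vertices, and siblings must have distinct positions. An edge $e$ from a parent $u$ to a child $v$ has \emph{step} $h_e=i_u-i_v$, and $\kappa_e$ is one of the four kernels. The weights $c_v$ are bounded and deterministic. By assumption, \emph{$c_v$ is Fourier-null whenever $v$ has at most one child.}

Write $m^+=m$ and $m^-=\overline m$, and let $m_e$ be the entry of $m$ belonging to $\kappa_e$. By independence and conjugation invariance, the joint cumulant of the variables $\kappa_e(h_e)$, $e\in B$, is
\[
\frac1{2N^{|B|}}\sum_{\epsilon\in\{\pm\}^B}\operatorname{cum}\big(m_e^{\epsilon_e}:e\in B\big)\Big(N\,\one\Big\{\sum_{e\in B}\epsilon_eh_e=0\Big\}-\sum_{\xi\in\Gamma_0}\chi_\xi\Big(\sum_{e\in B}\epsilon_eh_e\Big)\Big).
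\]
It vanishes if $|B|=1$. We insert this into the moment--cumulant formula. The left sides of \eqref{bounded}, for even $n$, and of \eqref{vanish} become linear combinations of boundedly many \emph{averages}, with bounded coefficients.

In each of these averages the edges are partitioned into groups of size at least two. A group is either \emph{tied} by one equation $\sum\epsilon_eh_e=0$ or \emph{free}. We average uniformly over all positions that satisfy the equations. The function being averaged is $\prod_vc_v(i_v)$ times the indicator of the distinctness conditions. The characters arising from free groups have been absorbed into the weights, which preserves the property of being Fourier-null. Each average is bounded, so \eqref{bounded} follows.

For \eqref{vanish} there are two trees, with independent root positions and root weight $c$. Join the roots by an extra free edge to obtain a single tree $T'$. The admissible positions are parametrized by the first root position, the free steps, and all but one of the steps in each tied group. Thus $i_v=L_v(y)$ for integer linear forms $L_v$, where $y$ is uniform on some $\Z_N^d$. One parameter translates all positions. Every other parameter changes the steps of at most two edges, and every step is changed by some parameter.

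If two siblings have the same form, the average is zero. Otherwise we may drop the distinctness conditions at a cost of $O(1/N)$. We assume the latter from now on.

\step{Finding a vertex with a form of its own.} Let $T$ be the first of the two trees, with edges directed away from the root. We show that $T$ has a non-root vertex with at most one child whose form is shared by no other vertex. Suppose that it has none.

Identify the vertices of $T$ that have equal forms, and call the resulting connected multigraph $Q$. Its vertices will be called classes. It has no loops. Any two classes differ in the coefficient of some parameter, so they are separated by the removal of at most two edges. Hence every block of $Q$ is a single edge or a cycle, possibly of length two.

Root $Q$ at the class of the root of $T$, and call the class of a block nearest to this root its top. We claim that each block is a cycle of length two with both edges directed away from its top. We argue by induction, starting with the blocks farthest from the root. Let $w$ be a class of a block $B$ other than its top. By induction, every edge directed into $w$ belongs to $B$. Each vertex of $w$ has an incoming edge, so $|w|\le2$.

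Suppose that $w$ is a single vertex. A block with top $w$ would identify two of its children, so there is no such block. The vertex thus has degree at most two, and hence at most one child, which we have excluded. Therefore $|w|=2$, the block $B$ is a cycle, and both of its edges at $w$ are directed into $w$. This cannot hold for two adjacent classes of $B$, so $B$ has length two. The claim follows.

In particular, no edge is directed into the root class, which therefore consists of the root alone. Since $k\ge1$, some block contains this class, and that block identifies two children of the root. This is a contradiction. So the desired vertex $v$ exists. Because of the extra free edge, its form also differs from all forms of the second tree.

\step{Using that $c_v$ is Fourier-null.} Consider the set of distinct nonzero forms $L_u-L_v$, $u\in T'$. Let $U$ be a subset spanning a space of dimension $n$ over $\mathbb Q$. We can choose $n$ step parameters whose coefficients determine the elements of this space. Together they change at most $2n$ edges. Their coefficients in $L_u$ are constant on each of the at most $2n+1$ components of $T'$ left after removing these edges. Hence $|U\cup\{0\}|\le2n+1$.

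By Theorem~\ref{thm:RH}, our set is the union of two independent sets. For each of the two, choose rational parameters on which all its elements equal $-1$, and use the translation parameter to make $L_v=1$. Clearing denominators gives integer vectors $y_1,y_2$, independent of $N$, with $n_l=L_v(y_l)\ne0$. Every $L_u$ with $u\ne v$ vanishes on $y_1$ or on $y_2$. (The same use of Theorem~\ref{thm:RH} appears in the study of conditions imposed on quadrics \cite{EK}.)

We now argue as in the generalized von Neumann theorem \cite{GT}. Replace $y$ by $y+hy_1+h'y_2$ and average over $h,h'\in\Z_N$. Every factor other than $c_v$ is independent of $h$ or of $h'$. After two applications of the Cauchy--Schwarz inequality, the fourth power of the modulus of our average is at most a constant times
\[
\frac1{N^3}\sum_{i,h,h'}c_v(i)\,\overline{c_v(i+n_1h)}\,\overline{c_v(i+n_2h')}\,c_v(i+n_1h+n_2h').
\]
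This equals the sum of $\hat c_v(\xi+\xi_1+\xi_2)\overline{\hat c_v(\xi+\xi_1)}\,\overline{\hat c_v(\xi+\xi_2)}\hat c_v(\xi)$ over all $\xi$ and all $\xi_1,\xi_2$ with $n_1\xi_1=n_2\xi_2=0$. It is at most $|n_1n_2|\,\|c_v\|^2\max_\xi|\hat c_v(\xi)|^2$, which tends to zero. This proves \eqref{vanish}.

\step{Passing to Hermite polynomials.} We use induction on $t$, with the hypothesis $\|p_a^{t-1}\|=1+o_P(1)$ for $a=1,2$. Put $S_l(i)=\sum_jX^t_{a,i}(j)^l$. The multiplier with kernel $\kappa_{aa'}\kappa_{aa''}$ has the symbol
\[
\xi'\mapsto\frac1N\sum_\xi m_{aa'}(\xi)m_{aa''}(\xi'-\xi).
\]
Its expectation is $\one\{\xi'=0\}\,\E\,m_{aa'}\overline{m_{aa''}}+O(1/N)$. By the bounded differences inequality and a union bound, the deviation from the expectation is $o_P(1)$ uniformly in $\xi'$. Now \eqref{mom}, \eqref{bounded} and the induction hypothesis give $\|S_2-1\|=o_P(1)$.

Next, $\E|\kappa_{aa'}(h)|^8=O(N^{-4})$. Together with \eqref{bounded} for $n=8$, this gives $\max_{i,j}|X^t_{a,i}(j)|=o_P(1)$. Hence $\|S_l\|=o_P(1)$ for $l\ge3$. Compare coefficients in the formal identity
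\[
\sum_kW^t_{a,k}\frac{s^k}{k!}=\prod_j\big(1+sX^t_{a,\cdot}(j)\big)=\exp\Big(sz^t_a-\frac{s^2}2S_2+\frac{s^3}3S_3-\cdots\Big).
\]
We find that $W^t_{a,k}(i)-H_k(z_a^t(i))$ tends to zero in probability for a uniformly random $i$. By \eqref{bounded} it also tends to zero in mean square. This proves \eqref{it1}. With \eqref{vanish} it gives $\av{c\,H_k(z_a^t)}=o_P(1)$ for $k\ge1$.

Take $c=\one_S$ for a deterministic set $S$. The moments of the probability measure
\[
\frac1N\sum_{i\in S}\delta_{z^t_a(i)}+\Big(1-\frac{|S|}N\Big)\gamma
\]
converge in probability to those of $\gamma$. The method of moments yields \eqref{it2} for $\varphi_i=\one_S(i)\varphi$, where $\varphi$ is any continuous function of polynomial growth. For a general family, the functions $\varphi_i(z)/(1+|z|)^C$ form a totally bounded set in the supremum norm if $C$ is large. Partitioning $\Z_N$ according to a finite net gives \eqref{it2} in full. Finally, \eqref{it1} and \eqref{it2} imply $\|p_a^t\|=1+o_P(1)$, which completes the induction.
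\end{proof}

\subsection{Removing the Error}

We combine the golfing scheme of Gross \cite{Gross} with repeated truncation, as used for Kashin representations in \cite{LV}. Neither $Z$ nor its inverse is bounded uniformly in $N$. We therefore expose the Fourier coefficients in stages, together with the rows.

For $L\ge2$ and $2\xi\ne0$ we have, in both cases for $Z$,
\begin{equation}\label{omega}
\omega(L):=\PP\big(|\zeta(\xi)|\notin[L^{-1},L]\big)=1-e^{-1/L^2}+e^{-L^2}\in\Big[\frac7{8L^2},\frac9{8L^2}\Big].
\end{equation}
Let $\Gamma=-\Gamma\subset\Z_N\setminus\{0\}$ have bounded size and contain $N/2$ if $N$ is even. In this subsection we condition on values $\zeta(\xi)$, $\xi\in\Gamma$, with $L^{-1}\le|\zeta(\xi)|\le K$, where $K$ is fixed. Put $L_t=2^tL$ and
\[
\Omega_t=\{0\}\cup\big\{\xi\notin\Gamma:|\zeta(\xi)|\notin[L_t^{-1},L_t]\big\},\qquad Z_t=Z(I-P_{\Omega_t}).
\]

\begin{lemma}\label{lem:corr}
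For $L\ge2$ and $\eta,\alpha,\eps\in(0,1)$ there is $\eps_0>0$, not depending on $\Gamma$ or $K$, with the following property. Let $\Lambda'$ contain each index independently with probability $\eta$. Let $y,r$ be real vectors with $\|y\|,\|r\|\le\eps_0$ that are functions of $Z_0$ and of some auxiliary randomness. Assume that $Z$, $\Lambda'$ and the auxiliary randomness are independent. Then with probability at least $1-\eps-o(1)$ there is a real $h$ supported on $\Lambda'$ with
\[
\|h\|\le1,\qquad\av{h+r}=0,\qquad\|Z(h+r)-y\|_\infty\le\alpha .
\]
\end{lemma}

\begin{proof}
Put $\eta_t=\eta/(2(t+1)^2)$ and $\alpha_t=\alpha/(4(t+1)^2)$. Since $\sum_{t\ge0}\eta_t<\eta$, we may assume that $\Lambda'$ contains independent Bernoulli sets $\Lambda'_t$ of densities $\eta_t$. Let $\mathcal F_t$ be generated by $Z_t$, the sets $\Lambda'_l$ with $l<t$, and the auxiliary randomness. Starting from $y_0=y$ and $r_0=r$, we construct $\mathcal F_t$-measurable vectors $y_t,r_t$ for $t\le t_*=\lceil\log_2N\rceil$.

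\step{One stage.} Given $\mathcal F_t$, the pairs $\pm\xi$ in $\Omega_t\setminus\{0\}$ lie outside $\Omega_{t+1}$ independently, each with probability $\pi_t=1-\omega(L_{t+1})/\omega(L_t)\ge1/2$. Let $B_t$ be the multiplier whose symbol is $1$ outside $\Omega_t$, is $1/\pi_t$ on $\Omega_t\setminus\Omega_{t+1}$, and is $0$ on $\Omega_{t+1}$. At every $\xi\ne0$ its conditional expectation is $1$. With $Z_{t+1}^\dagger$ denoting the pseudoinverse, set
\begin{gather*}
v_t=Z_{t+1}^\dagger B_ty_t-r_t,\qquad h_t=\eta_t^{-1}\one_{\Lambda'_t}v_t,\qquad n_t=h_t-v_t,\\
r_{t+1}=P_{\Omega_{t+1}}n_t,\qquad d_t=(I-B_t)y_t-Z_{t+1}n_t,\qquad y_{t+1}=\operatorname{sign}(d_t)\,(|d_t|-\alpha_t)_+ .
\end{gather*}
By construction,
\begin{equation}\label{tele}
\av{r_t+h_t-r_{t+1}}=0,\qquad Z(r_t+h_t-r_{t+1})=y_t-d_t,\qquad\|d_t-y_{t+1}\|_\infty\le\alpha_t .
\end{equation}

\step{Estimation of the new errors.} Put $V_t=4L_t\|y_t\|+\|r_t\|$, so that $\|v_t\|\le V_t$. Given $\mathcal F_t$, each entry of $(I-B_t)y_t$ is $\av{y_t}$ plus a sum of independent centered terms bounded by $2|\hat y_t(\xi)|$. Thus
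\[
\E\big[\av{((I-B_t)y_t)^4}\mid\mathcal F_t\big]\le C\|y_t\|^4 .
\]
Let $\E'$ denote expectation over $\Lambda'_t$ alone, and let $\kappa$ be the kernel of $Z_{t+1}$. Under $\E'$ the entries of $n_t$ are independent and centered, with $|n_t|\le|v_t|/\eta_t$. Young's inequality gives
\[
\E'\av{(Z_{t+1}n_t)^4}\le\frac3{\eta_t^4N}\sum_i\Big(\sum_j\kappa(i-j)^2v_t(j)^2\Big)^2\le\frac{3V_t^4}{\eta_t^4}\,N\sum_j\kappa(j)^4 .
\]
Since all characters have modulus one, we also have
\[
\E'\|r_{t+1}\|^2\le\frac{|\Omega_{t+1}|}N\,\frac{V_t^2}{\eta_t}.
\]
Outside $\Gamma$ the symbol of $Z_{t+1}$ is independent, centered and bounded by $L_{t+1}$. The set $\Gamma$ contributes at most $|\Gamma|K/N$ to each $\kappa(j)$. For large $N$ and all $t<t_*$ we therefore have, using \eqref{omega},
\[
\E\,N\sum_j\kappa(j)^4\le CL_t^4,\qquad\E|\Omega_{t+1}|/N\le C2^{-t},
\]
with an absolute constant $C$.

Apply Markov's inequality to these five estimates, each with failure probability $\eps/(10(t+1)^2)$. Use also $|y_{t+1}|\le d_t^2/\alpha_t$. With probability at least $1-\eps$ we obtain
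\[
V_{t+1}\le C_1(t+1)^{C_1}\big(8^tV_t+2^{-t/2}\big)V_t\qquad\text{for all }t<t_*,
\]
where $C_1$ depends only on $L,\eta,\alpha,\eps$. The constant
\[
C_2=\sup_{t\ge0}16^t\prod_{l<t}\big(2C_1(l+1)^{C_1}2^{-l/2}\big)
\]
is finite. If $C_2V_0\le1$, then induction shows that $V_t$ is at most $V_0$ times the product above, and hence $V_t\le C_2V_016^{-t}$. We choose $\eps_0$ so small that this applies and that $\sum_t\|h_t\|\le\sum_tV_t/\eta_t\le1/2$.

\step{The last stage.} We have $V_{t_*}\le N^{-4}$. With probability $1-o(1)$, the set $\Lambda'$ contains some index $j$ and, by \eqref{omega}, $\Omega_{t_*}=\{0\}$. Then $r_{t_*}$ is a constant $c$ with $|c|\le N^{-4}$, and $\max|\zeta|\le2LN$ for large $N$. Put
\[
h=\sum_{t<t_*}h_t-Nc\,\one_{\{j\}} .
\]
Then $\|h\|\le1$. Summing \eqref{tele} gives $\av{h+r}=0$ and
\[
\|Z(h+r)-y\|_\infty\le\sum_t\alpha_t+\sqrt N\,\|y_{t_*}\|+2LN^2|c|\le\alpha
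\]
for large $N$.
\end{proof}

\subsection{Completion of the Proof}

We will not need the iteration of Lemma~\ref{lem:iter} to converge. The constraints are convex, so it is enough to average the iterates.

\begin{proof}[Proof of Proposition \ref{prop}]
We may assume $\alpha<1$. Fix $\eps\in(0,1)$, and put $d_1=1-1/v\in(0,\lambda)$. Choose $L\ge2$ and $\eta>0$ such that
\[
\PP\big(|g|\notin[L^{-1},L]\big)\le\eps,\qquad\lambda_0:=d_1+\omega(L)<\lambda-\eta .
\]
We can couple $\Lambda$ with independent Bernoulli sets $\Lambda_0$ and $\Lambda'$ of densities $\lambda_0$ and $\eta$, so that $\Lambda$ contains both with probability tending to one. Let $\eps_0$ be given by Lemma~\ref{lem:corr}.

Choose $\Gamma$ as in that lemma, with $\|q-P_\Gamma q\|\le\eps_0/5$ for large $N$. We condition on the values of $\zeta$ on $\Gamma$ and restrict them to an event $\mathcal G$. If $q=0$, take $\Gamma\subset\{N/2\}$ and let $\mathcal G$ be the event that $|\zeta|\in[L^{-1},L]$ on $\Gamma$. Then $\PP(\mathcal G)\ge1-\eps$. In general, let $\mathcal G$ be the event that $|\zeta|\in[K/2,K]$ on $\Gamma$ for a large constant $K$. Its probability is bounded below because $|\Gamma|$ is bounded. In both cases we can arrange that
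\[
\|Z^\dagger P_\Gamma q\|\le\eps_0/5\qquad\text{on }\mathcal G .
\]
We also condition on $\Lambda_0$. With probability tending to one, all Fourier coefficients of $\one_{\Lambda_0}-\lambda_0$ have modulus at most $N^{-1/4}$, so we may treat this vector as Fourier-null.

\step{The multiplier.} Put $\Gamma_0=\Gamma\cup\{0\}$. For $\theta>0$ and $\xi\notin\Gamma\cup\Omega_0$, let $\Pi(\xi)$ be the orthogonal projection of $\mathbb C^2$ onto the line through $(\theta\zeta(\xi),1)$. For the other $\xi$ let $\Pi(\xi)=0$. We write $\Pi$ also for the corresponding multiplier. For every pair $p$,
\begin{equation}\label{graph}
(\Pi p)_1=\theta Z(\Pi p)_2,\qquad\av{(\Pi p)_2}=0 .
\end{equation}
For $\xi\notin\Gamma_0$, the expectation of $\Pi(\xi)_{11}$ increases continuously from $0$ to $1-\omega(L)$ with $\theta$. Choose $\theta$ such that it equals $d_1$. The phase of $\zeta(\xi)$ is uniform and independent of its modulus, so
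\[
\E\Pi(\xi)=\operatorname{diag}(d_1,d_2),\qquad d_2=1-\lambda_0 .
\]
Let $s_a=\sqrt{d_a(1-d_a)}$ and, for $\xi\notin\Gamma_0$,
\[
m(\xi)=\operatorname{diag}(s_1,s_2)^{-1}\big(\Pi(\xi)-\operatorname{diag}(d_1,d_2)\big).
\]
Since $\Pi(\xi)$ is an orthogonal projection and the phase is uniform, the law of $m(\xi)$ is conjugation invariant and satisfies \eqref{mom}. The resulting multiplier $\mathcal M$ is a function of $Z_0$.

\step{The polynomials.} Truncate the Hermite expansion of $F_i$ to degrees less than $D$, and add the nonnegative multiple of $H_D$ that restores the $L^2(\gamma)$-norm. Call the result $\tilde F_i$. By compactness we can fix $D\ge2$ such that $\|\tilde F_i-F_i\|_{L^2(\gamma)}\le\eps_0/5$ for all $i$ and $N$. Define
\[
f_{1,i}(z)=\frac{\tilde F_i(z)-z}{\sqrt{v-1}},\qquad f_{2,i}(z)=\frac{\one_{\Lambda_0}(i)-\lambda_0}{s_2}\,z .
\]
By a) and b), these polynomials satisfy the assumptions of Lemma~\ref{lem:iter}. Moreover,
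\begin{equation}\label{match}
d_1f_{1,i}(z)+s_1z=s_1\tilde F_i(z),\qquad d_2f_{2,i}(z)+s_2z=\frac{d_2}{s_2}\one_{\Lambda_0}(i)\,z .
\end{equation}

\step{Averaging.} Let $p^t,z^t$ be given by Lemma~\ref{lem:iter}. By \eqref{it1} and \eqref{it2}, we have $\|z_a^t\|=1+o_P(1)$ and $\hat p_a^t(\xi)=\hat c_{a,0}(\xi)+o_P(1)=o_P(1)$ for $\xi\in\Gamma_0$. Hence, up to an error of norm $o_P(1)$,
\[
(\Pi p^t)_a=d_ap_a^t+s_az_a^{t+1}=(d_ap_a^t+s_az_a^t)+s_a(z_a^{t+1}-z_a^t).
\]
For a fixed integer $T$ define
\[
u'=\frac\theta{s_1T}\sum_{t=1}^T(\Pi p^t)_2,\qquad\bar u=\frac{\theta d_2}{s_1s_2T}\one_{\Lambda_0}\sum_{t=1}^Tz_2^t,\qquad\bar F(i)=\frac1T\sum_{t=1}^T\tilde F_i(z_1^t(i)).
\]
The differences $z^{t+1}-z^t$ telescope. By \eqref{it1}, \eqref{graph} and \eqref{match},
\[
\|Zu'-\bar F\|\le\frac2T+o_P(1),\qquad\|u'-\bar u\|\le\frac{2\theta s_2}{s_1T}+o_P(1).
\]
Fix $T$ such that both leading terms are at most $\eps_0/5$. Let $F^*(i)$ be the point of $I_i$ nearest to $\bar F(i)$. Apply \eqref{it2} to $\varphi_i(z)=\dist(\tilde F_i(z),I_i)^2$, whose Gaussian expectation is at most $(\eps_0/5)^2$. Since the distance to an interval is convex, we obtain $\|F^*-\bar F\|\le\eps_0/5+o_P(1)$.

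\step{Correction.} Put
\[
u''=u'+Z^\dagger P_\Gamma q,\qquad r=\bar u-u'',\qquad y=q+F^*-Zu'' .
\]
Since $Zu''=Z_0u''$, these vectors depend only on $Z_0$ and $\Lambda_0$. With probability tending to one, $\|y\|,\|r\|\le\eps_0$. On the complementary event we replace both by zero. Let $h$ be given by Lemma~\ref{lem:corr}, and put
\[
u=\bar u+h=u''+(h+r).
\]
This vector is supported on $\Lambda_0\cup\Lambda'$ and has mean zero. Its norm is at most $\theta d_2/(s_1s_2)+1+o_P(1)$, and $\|Zu-q-F^*\|_\infty\le\alpha$. For a suitable $C$ we conclude that
\[
\PP(\mathcal E_C)\ge(1-\eps)\,\PP(\mathcal G)-o(1),
\]
which proves both assertions.
\end{proof}

\section{Outlook and Future Work}

Two properties were singled out in \cite{Kei} as a possible route to the $N/2$ bound: general position and orthant symmetry. For a Gaussian generator the first holds almost surely. Each minor of $\Phi$ is a polynomial in $b$, and it is nonzero at $b_h=(1-2\chi_1(h))^{-1}$, where $\Phi$ is a rescaled Cauchy matrix.

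The second property is false. A subspace of dimension $N-M$ meets at most $2\sum_{l<N-M}\binom{N-1}l$ open orthants \cite{Cov}, and this number is $o(2^N)$ for $\delta>1/2$. Under orthant symmetry, each fixed orthant would therefore be met with probability $o(1)$. But the proof of Theorem~\ref{thm:main} iii) shows that $\ker\Phi_\Theta$ meets the orthant belonging to a block signal with probability bounded away from zero.

The proof also explains the dichotomy. An almost periodic signal depends essentially on a bounded number of frequencies, and the random gains of the filter at these frequencies do not average out. For a Fourier-uniform signal the only such frequency is zero, where the bias makes the gain large.

Our results do not cover Rademacher generators, Toeplitz matrices or prescribed row sets. The proof uses the independence of the Fourier coefficients of $b$, and Lemma~\ref{lem:corr} uses the randomness of $\Theta$. It would also be interesting to compute the limit of $p_N(\delta)$ for a block signal.

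\end{document}
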